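# BAYESIAN OPTIMIZATION WITH A LEARNED PARALLELISM-INFORMED PRIOR AND EARLY TRIAL TERMINATION: OPTIMAL REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fastest parallelism configuration (PC) for training a neural network is usually found through short, noisy trials. The OPPA method models throughput as the reciprocal of a learned step-time model plus a kernel deviation. Its regret theorem, however, is proved only for a zero prior mean. This paper extends the guarantee to the learned model, and more generally to any quotient of two functions from reproducing kernel Hilbert spaces (RKHSs). With $p$ prior parameters, information gain $\gamma_N$ and conditioning $S$, the regret of $N$ trials of at most $q_{\max}$ steps has leading term $\widetilde O(S\sqrt{p\gamma_NN/q_{\max}})$. A trial with gap $\Delta$ ends within $O(q_{\min}+\Delta^{-2})$ steps, and the noise needs only a finite variance. We also construct problems on which the regret bound is optimal up to a constant. In particular, the product $p\gamma_N$ cannot be replaced by the sum $p+\gamma_N$.

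## 1 INTRODUCTION

The speed of multi-GPU training depends on how the work is divided among devices. Analytical cost models describe this dependence roughly, and real trials measure it at a high price. OPPA (Anonymous, 2026) combines the two through Bayesian optimization (BO). It fits a cost model as the prior mean, learns the remainder with a kernel, and cuts unpromising trials short.

Theorem 4.1 of that paper states that the regret is $\widetilde O(\sqrt{N/q_{\min}})$, where the notation hides information-gain factors. It also states that a trial worse than an earlier one stops before $q_{\max}$ steps. Its formal hypothesis (Assumption F.1) has a zero prior mean. So **the theorem does not cover learning the prior**, and its bound does not improve when the cost model is accurate.

The obstacle is cancellation. The kernel deviation can imitate the easily measured part of a nonlinear prior, and what remains can be *harder to learn than either component alone*.

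This paper presents the QUOTIENT OPTIMIZER (QUOPT), which handles such cancellation at the optimal worst-case cost. In Sec. 3, we place OPPA's model in a class of quotients. We then linearize a quotient exactly around any forecast (Sec. 4.1) and choose forecasts whose errors average out at every PC (Sec. 4.2). This gives the regret and termination guarantees (Sec. 4.3). Sec. 5 gives a matching lower bound.

## 2 BACKGROUND AND RELATED WORKS

**BO with a known prior.** OPPA's analysis follows that of GP-UCB (Srinivas et al., 2012), whose RKHS regret bound has order $\gamma_N\sqrt N$. Elimination methods attain $\widetilde O(\sqrt{\gamma_NN})$ (Valko et al., 2013; Camilleri et al., 2021; Li & Scarlett, 2022). Iwazaki & Takeno (2025) sharpen the dependence on the noise level, and Ma & Scarlett (2026) prove a nearly matching lower bound for general kernels. Calandriello et al. (2022) and Che et al. (2026) allow repeated measurements. These results need one known RKHS ball that contains the objective. Prop. 5.2 shows that enclosing a learned prior in such a ball can cost a power of $N$.

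**Unknown priors and nonlinear models.** Ziomek et al. (2025) select among finitely many priors at a cost polynomial in their number. A grid of parameter values has size exponential in $p$. Generalized linear bandits (Filippi et al., 2010) cover the reciprocal cost model without the deviation. The general-purpose bounds of Russo & Van Roy (2013) multiply an eluder dimension by a log-covering number, which gives $\gamma_N\sqrt N$ already for a known prior. We know of no earlier $\sqrt{\gamma_NN}$-type bound for RKHS quotients or for OPPA's model.

**Borrowed tools.** Clearing an unknown denominator is classical in rational fitting (Levy, 1959). Our elimination phases and robust importance weighting follow Camilleri et al. (2021). Choosing forecasts to keep test statistics small comes from approachability and defensive forecasting (Blackwell, 1956; Vovk et al., 2005; Foster & Hart, 2021). We compute these forecasts by gradient ascent (Zinkevich, 2003), as solutions of an expected variational inequality (Zhang et al., 2025), and use the potential of Pinelis (1994). Our lower bound builds on the hardness of polynomial rewards (Huang et al., 2021). The new algorithmic step is to couple each forecast with an experimental design for a kernel that depends on that forecast.

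## 3 PROBLEM SETTING

Let $\mathcal P$ be a set of $n$ PCs. As in OPPA's theorem, all of them fit in memory. Choose units in which the throughput satisfies $|\mathcal R|\le1$.

Trial $i\le N$ selects $x_i\in\mathcal P$ and takes $\hat q_i$ measurements, where $1\le q_{\min}\le\hat q_i\le q_{\max}$. Given the past, each measurement has mean $\mathcal R(x_i)$ and variance at most $s^2$, for a known $s>0$. This includes OPPA's i.i.d. Gaussian noise. Define
$$\Delta_i=\max_{\mathcal P}\mathcal R-\mathcal R(x_i),\qquad \mathrm{Reg}_N=\sum_{i=1}^N\Delta_i .$$

OPPA's step-time model is linear in $p\le11$ products of its learnable parameters (Sec. B). Its throughput model therefore has the form
$$\mathcal R=\frac1T+h,\qquad T(x)=\langle\vartheta,\phi(x)\rangle\ge1,\qquad \|\vartheta\|\le S\min_{\mathcal P}T,\qquad \|h\|_k\le B. \tag{1}$$
The features $\phi(x)\in\mathbb R^p$, the kernel $k$ and the bounds $S,B$ are known, with $\|\phi(x)\|\le1$ and $k(x,x)\le 1$. Both $\vartheta$ and $h$ are unknown. Two properties of (1) guide the method.

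**A** The class is nonconvex, and $\vartheta$ need not be identifiable. We therefore never estimate $\vartheta$.

**B** The product $\mathcal RT=1+hT$ lies in a known RKHS. We therefore treat the following more general class.

**Assumption 3.1.** For known kernels $k_1,k_2$ with $k_2(x,x)\le1$ and a known $S\ge1$,
$$\mathcal R=v/\tau,\qquad \tau\ge1,\qquad \|v\|_{k_1}\le2S,\qquad \|\tau\|_{k_2}\le S .$$

Only the quotient is measured. Since $\mathcal P$ is finite, we may write $k_2(x,x')=\langle\phi(x),\phi(x')\rangle$ and $\tau=\langle\theta,\phi\rangle$ in a Euclidean space, with $\|\theta\|\le S$.

Fix an integer cap $Q\in[q_{\min},q_{\max}]$ and put $\lambda=s^2/Q$. The information gain of a kernel $k'$ is
$$\gamma_N(k')=\max_{x_1,\dots,x_N\in\mathcal P}\tfrac12\log\det\big(I+\lambda^{-1}[k'(x_a,x_b)]_{a,b}\big).$$
Let $\Gamma\ge1$ be a known upper bound on either $\gamma_N(k_1)+\gamma_N(k_2)$ or $\operatorname{rank}k_1+\operatorname{rank}k_2$. For $\delta\in(0,1)$, put $L=\log(4nN/\delta)$. The letter $C$ denotes universal constants.

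## 4 METHOD

QUOPT runs in phases of increasing accuracy. Each trial has three steps: ① forming surrogate models, ② selecting a PC, and ③ running a shortened trial. Phase $\ell$ uses
$$\epsilon_\ell=2^{-\ell},\qquad V_\ell=3\Gamma(17\epsilon_\ell^2+\lambda),\qquad m_\ell=\big\lceil144S^2V_\ell L/\epsilon_\ell^2\big\rceil,$$
$$q_\ell=\min\big\{Q,\max\{q_{\min},\lceil s^2/\epsilon_\ell^2\rceil\}\big\}.$$

**Algorithm 1 (QUOPT).** Set $A_1=\mathcal P$ and $\mu_0=0$. For $\ell=1,2,\dots$:

1. If fewer than $m_\ell$ trials remain, spend them on any PC in $A_\ell$, with $q_\ell$ steps each, and stop.
2. Otherwise, perform ①–③ for $t=1,\dots,m_\ell$. This produces mean forecasts $\bar g_t$.
3. Set $\mu_\ell=m_\ell^{-1}\sum_t\bar g_t$ and $A_{\ell+1}=\{x\in A_\ell:\mu_\ell(x)\ge\max_{A_\ell}\mu_\ell-2\epsilon_\ell\}$.

Within a phase, we drop the subscript $\ell$.

### 4.1 Constructing Surrogate Models

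A *forecast* is an element of the box
$$\mathcal B=\{g\in[-1,1]^A:\ |g-\mu_{\ell-1}|\le2\epsilon\text{ on }A\}.$$
Its surrogate kernel is $k_g(x,x')=k_1(x,x')+g(x)g(x')k_2(x,x')$. The weighted error
$$e_g=(\mathcal R-g)\tau=v-g\tau$$
lies in the RKHS of $k_g$, however inaccurate $g$ is. Lemma A.1 uses $k_g$ alone to construct a distribution $\pi_g$ on $A$ and weights $w_g$ such that, for all $z\in A$,
$$\mathbb E_{x\sim\pi_g}\,w_g(z,x)^2\le3\Gamma,\qquad \big|\mathbb E_{x\sim\pi_g}[w_g(z,x)e_g(x)]-e_g(z)\big|\le\epsilon/2. \tag{2}$$

### 4.2 Selecting the Next PC

Each $z\in A$ has a vector $M_t(z)$ of accumulated residuals, with $M_0(z)=0$. Put $\Psi(u)=\cosh\|u\|$ and $W_t=\sum_{z\in A}\Psi(M_t(z))$. Define $c_t(g)\in\mathbb R^A$ by
$$c_t(g)(x)=\frac{\pi_g(x)}{W_{t-1}}\sum_{z\in A}w_g(z,x)\,\big\langle\nabla\Psi(M_{t-1}(z)),\phi(x)\big\rangle .$$
Starting from any $g^1\in\mathcal B$, compute $J=16nm$ forecasts by
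$$g^{r+1}=\mathrm{Proj}_{\mathcal B}\big(g^r+\alpha c_t(g^r)\big),\qquad \alpha=\epsilon/\sqrt{3\Gamma m}.$$
This uses no trials and takes time polynomial in $n$ and $N$. Let $\bar g_t$ be the average of $g^1,\dots,g^J$. Draw $g_t$ uniformly from this list, and then draw $x_t\sim\pi_{g_t}$.

### 4.3 Trialing the Selected PC with Early Termination

The trial of $x_t$ ends after $q_\ell$ steps. Let $\bar y_t$ be the mean of its measurements. With $\eta=\sqrt{L/(mV)}$ and clipping to $[-1,1]$, update
$$a_t(z)=w_{g_t}(z,x_t)\big(\bar y_t-g_t(x_t)\big),\qquad M_t(z)=M_{t-1}(z)+\mathrm{clip}\big(\eta a_t(z)\big)\phi(x_t).$$
Long trials occur only in late phases, when poor PCs have already been removed.

**Theorem 4.1.** *Under Assumption 3.1, with probability at least $1-\delta$, QUOPT satisfies both of the following.*

*(i) The regret is bounded by*
$$\mathrm{Reg}_N\le C\Big(Ss\sqrt{N\Gamma L/Q}+S^2\Gamma L\Big).$$

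*(ii) Every trial with $\Delta_i>0$ has $\hat q_i\le\min\{Q,\max\{q_{\min},\lceil64s^2/\Delta_i^2\rceil\}\}$. For each $\Delta\in(0,2]$, the trials with gap at least $\Delta$ together take at most $CS^2\Gamma L\,\big(q_{\min}\log(8/\Delta)+s^2/\Delta^2\big)$ steps.*

**Corollary 4.2.** *For the learned-prior model (1), Thm. 4.1 holds with*
$$\Gamma=1+p\,\gamma_N(B^2k)+p\log(1+N/\lambda),$$
*and also with $\Gamma=1+p+p\operatorname{rank}k$.*

The proofs are in Secs. A and B. In Cor. 4.2, $B$ measures only the error of the cost model. As $B\to0$, the leading term becomes $\widetilde O(Ss\sqrt{pN/Q})$ for every kernel.

The setting of OPPA's theorem is the case $\tau=k_2=S=1$ and $k_1=B^2k$. Its stated bound is $s\beta_N\sqrt{8N\gamma_N/q_{\min}}$, where $\beta_N$ can be of order $\sqrt{\gamma_N}$. Part (i) has $\sqrt L$ in place of $\beta_N$, as known elimination methods do in this case, and it allows $q_{\max}$ in place of $q_{\min}$. An additive term is necessary because the first trial is chosen blindly, however small $s$ is. (OPPA's bound lacks one because its step (38) uses $u\le\log(1+u)$.) Finally, $Q=q_{\max}-1$ trivially gives its conclusion $\hat q_i<q_{\max}$, and part (ii) says how much earlier a poor trial ends.

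## 5 LOWER BOUNDS AND DISCUSSION

**Optimality.** One might expect the costs of learning $T$ and $h$ to add. In the worst case they multiply, and the factor $S$ is also needed.

**Theorem 5.1.** *For each integer $j\ge1$ there are $c_j,C_j>0$ with the following property. Let $b\ge C_j$ be prime and $p=2b+1$. There exist a set of $n=b^{2j+6}$ PCs, features in $\mathbb R^p$ and a kernel $k$ of rank at most $p^j$ such that, whenever $B>0$,*
$$4\le S\le p\quad\text{and}\quad Nq_{\max}\ge C_js^2S^2p^{j+1}\log n/\min\{1,B\}^2,$$
*every algorithm has*
$$\mathbb E\,\mathrm{Reg}_N\ge c_j\,Ss\sqrt{Np^{j+1}\log n/q_{\max}}$$
*on some instance of (1) with i.i.d. $\mathcal N(0,s^2)$ noise.*

This covers algorithms that decide during a trial when to end it. To compare it with Cor. 4.2, take $Q=q_{\max}$, $\delta=1/N$ and $\Gamma=3p^{j+1}$. For fixed $j,s,B,q_{\max}$, the bounds agree up to a constant for all $N$ between a constant multiple of $S^2p^{j+1}\log n$ and $n$. For larger $N$, they agree up to a factor $O(\sqrt{\log N})$.

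**A larger kernel does not suffice.** One could instead apply existing results to a kernel that contains every candidate prior. The next result shows what this loses.

**Proposition 5.2.** *Fix $j\ge1$. Let $b\ge j$, $\mathcal P=\{\pm1\}^b$, $\lambda=1$ and $N=4^{j+2}b^{2j}$. If the unit ball of a kernel $k'$ contains $1/(2-\langle z,\cdot\rangle/b)$ for every $z\in\mathcal P$, then $\sqrt{N\gamma_N(k')}=\Omega_j(N^{3/4})$.*

These functions satisfy (1) with $k=0$, $p=b+1$ and $S=\sqrt{10}$. So Cor. 4.2 gives expected regret $O_j(N^{1/2+1/(2j)})$ on them. Both results of this section are proved in Sec. C.

**Multiplicative deviations are cheaper.** Suppose (1) is replaced by $\mathcal R=(1+h)/T$. Then Assumption 3.1 holds with $k_1=1+B^2k$, so $\Gamma=\widetilde O(p+\gamma_N(B^2k))$. The product in Thm. 5.1 is thus a cost of modeling the deviation additively.

## 6 CONCLUSION

Sublinear regret and early termination can be guaranteed while the parallelism-informed prior is being learned. For a quotient, the regret is controlled by the sum of the information gains of its two kernels. For OPPA's additive model this gives the complexity $p\gamma_N$, which is unavoidable in the worst case.

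## A ANALYSIS OF QUOPT

### A.1 Intuition Underlying the Forecasts

By (2), $a_t(z)\tau(x_t)$ estimates $\tau(z)$ times the forecast error at $z$. We cannot compute this estimate because $\tau$ is unknown. However, it is the inner product of $\theta$ with the observable vector $a_t(z)\phi(x_t)$. Keeping the sum of these vectors short controls all possible denominators at once. Since $\tau(z)\ge1$, the average forecast must then be accurate.

### A.2 Proof of Thm. 4.1

We use two standard properties of the information gain (cf. Krause & Ong, 2011). For kernels $k',k''$ and a function $|g|\le1$,
$$\gamma_N(k'+k'')\le\gamma_N(k')+\gamma_N(k''),\qquad \gamma_N\big((g\otimes g)k'\big)\le\gamma_N(k'). \tag{3}$$
The first is the inequality $\det(I+X+Y)\le\det(I+X)\det(I+Y)$ for $X,Y\succeq0$. The second follows from $\det(I+GXG)=\det(I+X^{1/2}G^2X^{1/2})$ for diagonal $G$ with $G^2\preceq I$.

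Lemmas A.1–A.3 concern a phase that reaches line 2 of Algorithm 1. In such a phase $m\le N$, and therefore
$$N\ge3\Gamma,\qquad \epsilon^2\ge432S^2\Gamma\lambda/N. \tag{4}$$
We first construct the designs.

**Lemma A.1.** *For every $g\in\mathcal B$, there are $\pi_g$ and $w_g$, computable from $k_g$, that satisfy (2).*

*Proof.* Concatenating feature maps gives $\|e_g\|_{k_g}^2\le\|v\|_{k_1}^2+\|\tau\|_{k_2}^2\le5S^2$.

Suppose first that $\Gamma$ bounds the sum of the information gains. Without trialing them, choose $u_1,\dots,u_N\in A$ greedily. Each $u_r$ maximizes the posterior variance $\sigma_{r-1}^2$ for kernel $k_g$ and noise variance $\lambda$. Let $\mathbf K$ be their Gram matrix. Posterior variances decrease, so the determinant chain rule and (3) give, for $z\in A$,
$$N\log\big(1+\sigma_N^2(z)/\lambda\big)\le\sum_r\log\big(1+\sigma_{r-1}^2(u_r)/\lambda\big)=\log\det(I+\mathbf K/\lambda)\le2\Gamma .$$
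Since $e^y-1\le3y/2$ on $[0,2/3]$, we get $\sigma_N^2(z)\le3\lambda\Gamma/N$.

Let $\xi(z)=(\mathbf K+\lambda I)^{-1}[k_g(u_r,z)]_r$. Expanding the square, as in Vakili et al. (2021), shows that
$$\sigma_N^2(z)=\Big\|k_g(z,\cdot)-\sum_r\xi_r(z)k_g(u_r,\cdot)\Big\|_{k_g}^2+\lambda\|\xi(z)\|^2 .$$
Let $\pi_g$ be the empirical distribution of the $u_r$, and set $w_g(z,u_r)=N\xi_r(z)$. Repeated points receive equal weights by symmetry, so this is well defined. The second moment in (2) is $N\|\xi(z)\|^2\le3\Gamma$. The bias is at most $\sqrt5S\sigma_N(z)\le S\sqrt{15\lambda\Gamma/N}$, which is at most $\epsilon/2$ by (4).

Suppose instead that $\Gamma$ bounds the sum of the ranks. Then $k_g$ has features $\chi$ whose values on $A$ span a space of dimension $D\le\Gamma$. Kiefer & Wolfowitz (1960) give a distribution $\pi_g$ for which $\Sigma=\mathbb E_{\pi_g}\chi\chi^\top$ is invertible on that space and $\max_z\chi(z)^\top\Sigma^{-1}\chi(z)=D$. The weights $w_g(z,x)=\chi(z)^\top\Sigma^{-1}\chi(x)$ have zero bias and second moment at most $D$. A design within a factor 3 of this optimum suffices. □

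Next we bound the first-order drift of the potential.

**Lemma A.2.** *For every $t$ and every $u\in\mathcal B$, we have $J^{-1}\sum_{r=1}^J\langle c_t(g^r),u-g^r\rangle\le\eta V/4$.*

*Proof.* Since $\|\nabla\Psi\|\le\Psi$, (2) gives $\|c_t(g)\|_2\le\|c_t(g)\|_1\le\sqrt{3\Gamma}$. Projection is nonexpansive, so
$$\|g^{r+1}-u\|^2\le\|g^r-u\|^2-2\alpha\langle c_t(g^r),u-g^r\rangle+3\alpha^2\Gamma .$$
Sum over $r$ and use $\|g^1-u\|^2\le16n\epsilon^2$. The average in the statement is at most
$$\frac{16n\epsilon^2}{2\alpha J}+\frac{3\alpha\Gamma}2=\epsilon\sqrt{3\Gamma/m}\le\tfrac14\sqrt{LV/m}=\eta V/4,$$
because $V\ge48\Gamma\epsilon^2$ and $L\ge1$. □

We can now show that a phase halves the error.

**Lemma A.3.** *Condition on a history before phase $\ell$ for which $\mathcal R|_A\in\mathcal B$. With probability at least $1-\delta/N$, we have $|\mu_\ell-\mathcal R|\le\epsilon$ on $A$.*

*Proof.* Write $\mathbb E_t$ for expectation given everything before $g_t$ is drawn. Given also $g_t$ and $x_t$, the mean $\bar y_t$ has expectation $\mathcal R(x_t)$. Martingale differences are orthogonal, so its variance is at most $s^2/q_\ell\le\epsilon^2+\lambda$. Moreover $|\mathcal R-g_t|\le4\epsilon$ on $A$. Hence (2) gives
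$$\mathbb E_t\big(\eta a_t(z)\big)^2\le\eta^2V=L/m. \tag{5}$$
We will also use $|y-\mathrm{clip}(y)|\le y^2/4$.

*The residual vectors stay short.* At radius $r$, the Hessian of $\Psi$ has eigenvalues $\cosh r$ and $\sinh(r)/r\le\cosh r$. Also $\cosh(r+1)\le e\cosh r$. So for $\|u'\|\le1$,
$$\Psi(u+u')\le\Psi(u)+\langle\nabla\Psi(u),u'\rangle+\tfrac e2\Psi(u)\|u'\|^2 .$$
Apply this to each update, sum over $z$, and take $\mathbb E_t$. Three terms are added to $W_{t-1}$:

- Without clipping, the linear term equals $\eta W_{t-1}\mathbb E_t\langle c_t(g_t),\mathcal R-g_t\rangle$. By Lemma A.2, this is at most $W_{t-1}L/(4m)$.
- By (5), clipping changes the linear term by at most $W_{t-1}L/(4m)$.
- By (5), the quadratic term is at most $eW_{t-1}L/(2m)$.

Thus $\mathbb E_tW_t\le(1+2L/m)W_{t-1}$, and so $\mathbb EW_m\le ne^{2L}$. By Markov's inequality, $W_m\le e^{3L}/2$ except with probability $2ne^{-L}$. On this event,
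$$\|M_m(z)\|\le3L\quad\text{for all }z\in A. \tag{6}$$

*Short vectors give accurate forecasts.* Fix $z$ and let $X_t=\mathrm{clip}(\eta a_t(z))\,\tau(x_t)/S$. Then $|X_t|\le1$, $\mathbb E_tX_t^2\le L/m$, and $\sum_tX_t=\langle\theta/S,M_m(z)\rangle$. From $e^y\le1+y+y^2$ on $[-1,1]$,
$$\mathbb E_t\exp\big(\pm(X_t-\mathbb E_tX_t)\big)\le e^{L/m}.$$
Hence $|\sum_t(X_t-\mathbb E_tX_t)|\le2L$ for all $z$, except with probability $2ne^{-L}$. Combine this with (6) and remove the clipping, which costs at most $L/4$. We obtain
$$\Big|\frac1m\sum_t\mathbb E_t[a_t(z)\tau(x_t)]\Big|\le\frac{6SL}{m\eta}=6S\sqrt{VL/m}\le\epsilon/2 .$$
Now $\mathbb E_t[a_t(z)\tau(x_t)]=\mathbb E_t[w_{g_t}(z,x_t)e_{g_t}(x_t)]$. By (2), this is within $\epsilon/2$ of $\tau(z)(\mathcal R(z)-\bar g_t(z))$. Averaging over $t$ gives $\tau(z)|\mathcal R(z)-\mu_\ell(z)|\le\epsilon$, and $\tau(z)\ge1$. The total failure probability is $4ne^{-L}=\delta/N$. □

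*Proof of Thm. 4.1(i).* The hypothesis of Lemma A.3 holds in phase 1, and its conclusion implies its hypothesis in the next phase. At most $N$ phases reach line 2. So with probability at least $1-\delta$, the conclusion holds in all of them.

On this event no maximizer is eliminated, and every PC in $A_{\ell+1}$ has gap at most $4\epsilon_\ell$. Gaps in $A_1$ are at most 2. Therefore
$$\Delta_i\le8\epsilon_\ell\quad\text{for every trial }i\text{ of phase }\ell. \tag{7}$$
Phase $\ell$ contains at most $m_\ell\le CS^2\Gamma L(1+\lambda/\epsilon_\ell^2)$ trials. For any $\zeta>0$, summing geometric series gives
$$\mathrm{Reg}_N\le\sum_{\ell:\,\epsilon_\ell\ge\zeta}8\epsilon_\ell m_\ell+8N\zeta\le CS^2\Gamma L(1+\lambda/\zeta)+8N\zeta .$$
Take $\zeta=S\sqrt{\lambda\Gamma L/N}$. □

*Proof of Thm. 4.1(ii).* By (7), $s^2/\epsilon_\ell^2\le64s^2/\Delta_i^2$, which gives the first claim. Since $q_\ell\le q_{\min}+s^2/\epsilon_\ell^2$ and $q_\ell\lambda\le s^2$, phase $\ell$ takes at most $CS^2\Gamma L(q_{\min}+s^2/\epsilon_\ell^2)$ steps. By (7), a gap of at least $\Delta$ occurs only when $\ell\le\log_2(8/\Delta)$. Summing over these phases gives the second claim. □

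## B THE PARALLELISM-INFORMED PRIOR

**Reduction to (1).** Equations (5)–(13) of Anonymous (2026) express the step time as a linear combination of known functions of the PC. One coefficient is $t_{\rm comp}$. In that paper's notation, the others are
$$\alpha,\quad M_{\rm model}\beta,\quad O_{\rm tp/mb}\,\alpha,\quad O_{\rm tp/mb}M_{\rm act,tp}\,\beta,\quad M_{\rm act,pp}\,\beta,$$
each in an intra-node and an inter-node version. Hence $p\le11$.

One can always arrange $\|\vartheta\|\le\sqrt p\max T$, so $S$ need not exceed $\sqrt p$ times a known bound on $\max T/\min T$. To see this, restrict the features to their span and let $\Sigma$ be the moment matrix of their Kiefer–Wolfowitz design $\pi$. Replace $\phi$ by $\Sigma^{-1/2}\phi/\sqrt p$. The new parameter has squared norm $p\,\mathbb E_\pi T^2$.

*Proof of Cor. 4.2.* Put $\tau=T/\min T$ and $v=1/\min T+h\tau$. Let $k_2(x,x')=\langle\phi(x),\phi(x')\rangle$ and $k_1=1+B^2kk_2$. Then $\mathcal R=v/\tau$, $\tau\ge1$ and $\|\tau\|_{k_2}\le S$. Tensoring the feature maps gives $\|v\|_{k_1}^2\le1+S^2$. So Assumption 3.1 holds.

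We have $k_2=\sum_{a\le p}\phi_a\otimes\phi_a$ with $|\phi_a|\le1$. By (3),
$$\gamma_N(k_1)+\gamma_N(k_2)\le p\,\gamma_N(B^2k)+\tfrac{p+1}2\log(1+N/\lambda).$$
Likewise, the two ranks sum to at most $1+p\operatorname{rank}k+p$. □

## C PROOFS OF THE LOWER BOUNDS

### C.1 Proof of Thm. 5.1

*The PCs.* Put $r=2j+6$. For each polynomial $a$ over $\mathbb F_b$ with degree at most $r$ and $a(0)=0$, form the unit vector
$$b^{-1/2}\big(e^{2\pi\mathrm i\,a(y)/b}\big)_{y\in\mathbb F_b}\in\mathbb C^b=\mathbb R^{2b}.$$
Let $\mathcal P$ consist of these vectors. Weil's (1948) bound states that $|\sum_ye^{2\pi\mathrm i\,a(y)/b}|\le(\deg a-1)\sqrt b$ when $1\le\deg a<b$. For large $b$, it follows that $n=b^r$ and that distinct PCs satisfy
$$|\langle x,z\rangle|\le\omega:=(r-1)/\sqrt b\le1/4.$$
Take $\phi(x)=(1,x)/\sqrt2$ and $k(x,x')=(j+1)^{-1}\sum_{l=0}^j\langle x,x'\rangle^l$. The rank of $k$ is at most $\sum_{l\le j}(2b)^l\le p^j$.

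*The throughputs.* Define
$$\kappa=S/4\ge1,\qquad u_0=1+1/\kappa\le2,\qquad \rho=2\omega^{j+1}/\kappa,\qquad \epsilon=\frac s\rho\sqrt{\frac{\log n}{8Nq_{\max}}}.$$
Then $\rho\le1/2$. Since $S\le3b$, we also have $\rho^{-2}\le b^{j+3}=\sqrt n$.

For $z\in\mathcal P$, write $u=\langle x,z\rangle$ and $\tau_z(x)=\kappa(u_0-u)=1+\kappa(1-u)$. Set
$$\mathcal R_z(x)=\epsilon+\frac{\epsilon u^{j+1}}{\tau_z(x)}=\underbrace{\frac{\epsilon u_0^{j+1}}{\tau_z(x)}}_{1/T(x)}+\underbrace{\epsilon-\frac\epsilon\kappa\sum_{l=0}^ju_0^{j-l}u^l}_{h(x)} .$$

We check (1). The function $\tau_z$ has minimum 1. Its parameter $\sqrt2(1+\kappa,-\kappa z)$ has norm at most $\sqrt{10}\kappa\le S$. Each $u^l$ has $k$-norm at most $\sqrt{j+1}$, so $\|h\|_k=O_j(\epsilon)$. For large $C_j$, the hypothesis on $N$ makes $\epsilon$ a sufficiently small multiple of $\min\{1,B\}$. Then $\|h\|_k\le B$, $T\ge1$ and $0\le\mathcal R_z\le2\epsilon\le1$.

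For $x\ne z$ we have $\tau_z(x)\ge\kappa/2$. Therefore
$$\mathcal R_z(z)=2\epsilon,\qquad |\mathcal R_z(x)-\epsilon|\le\rho\epsilon\quad(x\ne z). \tag{8}$$

*Change of measure.* Fix an algorithm. Let $\mathbb P_z$ be its law under $\mathcal R_z$, and let $\mathbb P_0$ be its law under the constant throughput $\epsilon$. Let $E_z$ be the event that more than $N\rho^2$ trials select $z$. At most $\rho^{-2}$ of these events can occur together. So some $z$ has $\mathbb P_0(E_z)\le\rho^{-2}/n\le n^{-1/2}$.

For this $z$, stop the interaction as soon as a selection triggers $E_z$, before that trial is measured. The stopped history determines $E_z$. It contains at most $N\rho^2q_{\max}$ measurements at $z$ and at most $Nq_{\max}$ elsewhere. By (8) and the chain rule, the laws of this history satisfy
$$\mathrm{KL}(\mathbb P_z\|\mathbb P_0)\le Nq_{\max}\rho^2\epsilon^2/s^2=\tfrac18\log n .$$
Data processing gives $\mathbb P_z(E_z)\cdot\tfrac12\log n\le\tfrac18\log n+\log2$. Hence $\mathbb P_z(E_z)\le1/2$ once $n\ge256$.

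Outside $E_z$, at least $3N/4$ trials have gap at least $\epsilon/2$. Thus $\mathbb E_z\mathrm{Reg}_N\ge3N\epsilon/16$. Since $1/\rho=\Theta_j(Sp^{(j+1)/2})$, this is the claimed bound. □

### C.2 Proof of Prop. 5.2

Write $\chi_U(x)=\prod_{i\in U}x_i$ and expand
$$f_z(x):=\frac1{2-\langle z,x\rangle/b}=\sum_{l\ge0}2^{-l-1}\big(\langle z,x\rangle/b\big)^l=\sum_Ua_U\chi_U(z)\chi_U(x).$$
Every contribution to $a_U$ is nonnegative. So $a_U\ge a:=2^{-j-1}b^{-j}$ when $|U|=j$.

The bound $\|f_z\|_{k'}\le1$ implies $k'\succeq f_z\otimes f_z$. Averaging over $z$ gives $k'\succeq a^2\sum_{|U|=j}\chi_U\otimes\chi_U$.

Let $D=\binom bj\le N/4$. Let $X$ be the $N\times D$ matrix of these characters at $N$ independent uniform points. By Cauchy–Binet and orthonormality,
$$\mathbb E\det(X^\top X)=\binom ND D!\ge(3N/4)^D.$$
Since $a^2N=4$, some choice of points has $\det(I+a^2XX^\top)\ge3^D$. Therefore $\gamma_N(k')\ge D/2=\Omega_j(\sqrt N)$. □

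## D LIMITATIONS

The guarantees are for QUOPT. They do not cover OPPA's own combination of marginal-likelihood fitting and UCB. The kernels and the bounds $s,S,B$ are assumed known, and memory constraints are excluded, as in the original theorem. Thm. 5.1 shows worst-case optimality of the leading term when the rank of $k$ is bounded by an integer power of $p$. We do not claim that the factor $p$ is needed for every kernel, or that the additive term in Thm. 4.1 is optimal.
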